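\documentclass{elsarticle}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\Ent}{{\rm Ent}}

\begin{document}
\begin{frontmatter}

\title{Optimal mixing of the Metropolis algorithm with symmetric proposals for the Erd\H{o}s-R\'enyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The lazy Metropolis chain for the Erd\H{o}s-R\'enyi random graph with $n$ potential edges and fixed edge probability $p$, run with single edge flips, is known to have cutoff at $\max\{p,1-p\}\,n\log n$. We determine how much can be gained from other symmetric proposals. For fixed $p\ne1/2$, the least mixing time among proposals for which the number of edges is a Markov chain is asymptotic to an explicit multiple of $n\log n$. Single flips attain it if and only if $\min\{p,1-p\}\le(3-\sqrt7)/2$. Outside this class the logarithm can be removed: for fixed $p\ne 1/2$ we construct a symmetric proposal that changes $O(\log n)$ edges at a time and mixes in $O(n)$ steps from every starting graph. If any number of edges may be changed, the least mixing time has order $1+|1-2p|\,n$, uniformly in $n$ and $p$.
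\end{abstract}

\end{frontmatter}

\section{Introduction}

We ask how fast the Metropolis algorithm for a given positive distribution $\pi$ on $\{0,1\}^n$ can be made by choosing its proposal well. Throughout, a \emph{proposal} is a symmetric stochastic matrix $Q$ on $\{0,1\}^n$. (Without symmetry one could propose from $\pi$ itself.) The associated lazy Metropolis chain $(X_t)$ has transition probabilities
$$
P_Q(x,y)=\tfrac12\,Q(x,y)\min\{1,\pi(y)/\pi(x)\}\qquad(y\ne x),
$$
with the remaining mass on the diagonal. It is reversible with respect to $\pi$, and $P_Q$ is an affine function of $Q$. The usual choice is the \emph{single flip} proposal $Q_*$, which changes one uniformly chosen coordinate.

Write $S(x)=\sum_i x_i$, and call $L(k)=\{x:S(x)=k\}$ the $k$th \emph{level}. A proposal is \emph{radial} if $Q(x,L(l))$ depends only on $S(x)$ and $l$. Every proposal that is invariant under permutations of the coordinates is radial. The \emph{range} of $Q$ is the largest Hamming distance between states $x,y$ with $Q(x,y)>0$.

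With $\|\cdot\|$ denoting total variation distance, put
$$
\tmix(Q,\varepsilon)=\inf\big\{t\ge0:\max_x\|P_Q^t(x,\cdot)-\pi\|\le\varepsilon\big\},
\qquad \tmix(Q)=\tmix(Q,1/4).
$$
A sequence of chains has \emph{cutoff} at $t_n$ if $\tmix(Q_n,\varepsilon)/t_n\to1$ for all $\varepsilon\in(0,1)$. We write $\Ent(\mu\,|\,\pi)$ for relative entropy. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the parameter $\theta$ introduced below, except in Theorem~\ref{uniform} and Section~\ref{varying}, where they are absolute. Standard facts about mixing and hitting times can be found in \cite{LPW}.

\section{The model and the results}

Let $\theta\in(0,1]$, $p=\theta/(1+\theta)$ and
$$
\pi(x)=\theta^{S(x)}(1+\theta)^{-n},\qquad m_k=\pi(L(k)).
$$
When the coordinates are the potential edges of a graph, $\pi$ is the Erd\H{o}s-R\'enyi distribution with edge probability $p\le1/2$. For this target, $Q$ is radial exactly when $S(X_t)$ is a Markov chain with the same kernel for all starting states.

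Diaconis and Ram \cite{DR} showed that single flips give cutoff at $(1-p)\,n\log n$ for fixed $\theta$. Barta \cite{Barta} proved this by coupling, starting from the projection $S(X_t)$, and also treated $\theta$ varying with $n$. Proposals that flip several coordinates were studied by Roberts \cite{Roberts} through a scaling limit, and by Nestoridi \cite{Nes} for $\theta=1$.

For arbitrary proposals, the closest earlier result we know is that of Caracciolo, Pelissetto and Sokal \cite{CPS}. They bound the relaxation time of any Metropolis chain below by a multiple of the variance of the energy. For fixed $\theta<1$ this gives $\tmix(Q)\ge cn$ for every $Q$, which leaves a factor $\log n$ undecided. Our first two theorems show that this factor is necessary for radial proposals and unnecessary in general. For $\theta<1$ define
$$
\sigma^2=\max_{d=1,2,\dots}\frac{d^2\theta^d}{1+\theta^d},\qquad \kappa=\frac{p(1-p)}{\sigma^2}.
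$$

\begin{theorem}\label{radial}
Fix $\theta\in(0,1)$.

\noindent(a) For every sequence $(Q_n)$ of radial proposals, of any range, and every fixed $\kappa'\in(0,\kappa)$, the chain started at $\underline0=(0,\dots,0)$ satisfies
$$
\big\|P_{Q_n}^{\lfloor\kappa' n\log n\rfloor}(\underline0,\cdot)-\pi\big\|\to1 .
$$
(b) Some sequence of permutation invariant proposals gives cutoff at $\kappa\, n\log n$.
\end{theorem}

\begin{theorem}\label{local}
Fix $\theta\in(0,1)$. There is a constant $C=C(\theta)$ such that for all integers $n,r\ge2$, some proposal $Q$ of range at most $r$ satisfies
$$
\tmix(Q)\le Cn\Big(1+\frac{\log n}{r}\Big).
$$
\end{theorem}

Thus range $\log n$ suffices for the optimal order $n$, and any range tending to infinity suffices for $o(n\log n)$. We do not claim that the dependence on $r$ is optimal. With no bound on the range, we obtain the optimal order for all parameters at once.

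\begin{theorem}\label{uniform}
There are absolute constants $c,C$ such that for all $n\ge1$ and $\theta\in(0,1]$,
$$
c\,\big(1+(1-\theta)n\big)\le\min_Q\tmix(Q)\le C\big(1+(1-\theta)n\big),
$$
where the minimum is over all proposals.
\end{theorem}

\begin{corollary}
For the Erd\H{o}s-R\'enyi distribution with $n$ potential edges and any $p\in(0,1)$, the least mixing time over all proposals is within absolute constant factors of $1+|1-2p|\,n$. For fixed $p\ne1/2$, single flips are asymptotically optimal among radial proposals if and only if $\min\{p,1-p\}\le(3-\sqrt7)/2=0.177\ldots$
\end{corollary}

\noindent{\bf Proof of the Corollary.} Complementation reduces us to $p\le1/2$, where $1-\theta=(1-2p)/(1-p)$. The first claim is then Theorem~\ref{uniform}.

Next, $\kappa=1-p$ exactly when $d=1$ attains the maximum defining $\sigma^2$. The term $d=2$ is at most the term $d=1$ if and only if $3\theta^2+4\theta\le1$, that is, $p\le(3-\sqrt7)/2$. In that case $\theta<1/4$, so $d^2\theta^{d-1}(1+\theta)<1$ for all $d\ge3$, and these terms are smaller too. $\Box$

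\begin{remark}
The spectral gap is a concave function of a reversible kernel, so in maximizing it one may impose all symmetries of the problem \cite{BDPX}. For the mixing time this fails here by an unbounded factor. Take $r=\lceil\log n\rceil$ in Theorem~\ref{local} and average the proposal over all permutations of the coordinates. The gap does not decrease, but by Theorem~\ref{radial} the mixing time rises from order $n$ to order at least $n\log n$. For a non-reversible chain that is slowed down by a one-sided group average, see \cite{CW}.
\end{remark}

\section{Lower bound}

In this section $\theta<1$ and $P=P_Q$. In sums over unordered pairs $\{x,y\}$ we label the states so that $d:=S(y)-S(x)\ge0$. Then $\pi(x)P(x,y)=\frac12Q(x,y)\pi(y)$.

The first statement below is the bound of \cite{CPS}, with the constant adapted to our setting.

\begin{prop}\label{basic}
For every proposal, the spectral gap of $P$ is at most $1/(2\kappa n)$. Moreover, $P\theta^{-S}\le\frac32\theta^{-S}$ pointwise.
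\end{prop}

\noindent{\bf Proof.} The variance of $S$ is $np(1-p)$, and its Dirichlet form is
$$
\frac12\sum_{\{x,y\}}Q(x,y)\big(\pi(x)+\pi(y)\big)\frac{d^2\theta^d}{1+\theta^d}\le\frac{\sigma^2}2 .
$$
The second claim follows from $P(x,y)\theta^{S(x)-S(y)}\le\frac12Q(x,y)$, which holds for all $y\ne x$. $\Box$

\medskip
The gap alone cannot produce the logarithm, as Theorem~\ref{local} shows. We use exponential weights, following Davies \cite{Davies}, and we work in $L^q$ because the sharp constant appears as $q\to\infty$. Let $H_t=e^{t(P-I)}$, and for $2|\lambda|<\log(1/\theta)$ put
$$
\sigma^2(\lambda)=\max_{d\ge1}\frac{d^2e^{2|\lambda|d}\,\theta^d}{1+\theta^d}.
$$
This tends to $\sigma^2$ as $\lambda\to0$.

\begin{prop}\label{weighted}
For every proposal, every such $\lambda$, and all $q\ge2$, $t\ge0$ and $f\ge0$,
$$
E_\pi\big[e^{\lambda S}(H_tf)^q\big]\le
\exp\Big\{\frac{q\,\lambda^2\sigma^2(\lambda)\,t}{8(q-1)}\Big\}\,E_\pi\big[e^{\lambda S}f^q\big].
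$$
\end{prop}

\noindent{\bf Proof.} By continuity we may assume $f>0$. Let $g=H_tf$ and $F=\pi e^{\lambda S}g^q$. For a pair $\{x,y\}$ write $b=\lambda d$, $s=\log(g(y)/g(x))$ and $b'=b+(q-1)s$. Then
$$
\frac{\partial}{\partial t}\sum_xF(x)=\frac q2\sum_{\{x,y\}}Q(x,y)\,\theta^dF(x)\,(e^s-1)(1-e^{b'}).
$$
A term is positive only if $s$ and $b'$ have opposite signs, and then $(q-1)|s|+|b'|=|b|$. Using $|e^z-1|\le|z|e^{|z|}$, we get in this case
$$
(e^s-1)(1-e^{b'})\le\frac{b^2e^{|b|}}{4(q-1)} .
$$
Also $|b'+s|\le|b|$, so
$$
F(x)+F(y)=F(x)\big(1+\theta^de^{b'+s}\big)\ge F(x)\,e^{-|b|}(1+\theta^d).
$$
Hence the derivative is at most
$$
\frac{q\lambda^2\sigma^2(\lambda)}{8(q-1)}\sum_{\{x,y\}}Q(x,y)\big(F(x)+F(y)\big)
\le\frac{q\lambda^2\sigma^2(\lambda)}{8(q-1)}\sum_xF(x).\qquad\Box
$$

\noindent{\bf Proof of Theorem~\ref{radial}(a).} Fix $\eta\in(0,1/2)$. Choose $q$ large and then $\delta\in(0,p)$ small, so that for $0<D\le\delta n$ the number $s=(1+\eta)D/(p(1-p)n)$ satisfies
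$$
\frac{1+D/((1-p)n)}{1-D/(pn)}\le e^s
\qquad\text{and}\qquad
\frac q{q-1}\,\sigma^2(2s)\le(1+\eta)\sigma^2 .
$$
For small $\beta>0$ let $\tau=2\kappa\beta n/(1+\eta)^3$. We run the continuous time chain for time $\tau$ from a state in level $k=pn-D$.

Suppose first that $n^{1/2+\eta}\le D\le\delta n$. The first condition on $s$ gives $m_l/m_k\le e^{s(l-k)}$ for $l\ge k$. Since $Q$ is radial, $H_\tau(x,L(l))$ has the same value $h(k,l)$ for all $x\in L(k)$. This is our only use of radiality. Proposition~\ref{weighted}, with $f$ the indicator of $L(l)$ and $\lambda=-2s$, yields
$$
h(k,l)^q\le\frac{m_l}{m_k}\,e^{-2s(l-k)+(1+\eta)\sigma^2s^2\tau/2}
\le\exp\Big\{-s(l-k)+\frac{s\beta D}{1+\eta}\Big\}.
$$
For $l-k\ge\beta D$ this is at most $\exp(-\eta\beta n^{2\eta})$. Summing over $l$, we find that $pn-S\ge(1-\beta)D$ at time $\tau$, except with probability $o(1/n)$.

Suppose next that $D>\delta n$. Proposition~\ref{basic} gives $H_\tau\theta^{-S}\le e^{\tau/2}\theta^{-S}$. So $pn-S\ge\delta n/2$ at time $\tau$, except with probability at most $e^{\tau/2}\theta^{\delta n/2}$. This is exponentially small if $\beta$ is small enough.

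Now start from $\underline0$, and let $j$ be the largest integer with $\frac12\delta n(1-\beta)^j\ge n^{1/2+\eta}$. Applying the two estimates $j=O(\log n)$ times shows that $pn-S\ge n^{1/2+\eta}$ at time $j\tau$ with probability tending to one. Under $\pi$ this event has probability tending to zero. Thus $\|H_{j\tau}(\underline0,\cdot)-\pi\|\to1$. Furthermore,
$$
\frac{j\tau}{n\log n}\to\kappa\,\frac{1-2\eta}{(1+\eta)^3}\,\frac{\beta}{|\log(1-\beta)|},
$$
which exceeds $\kappa'$ for small $\eta$ and $\beta$.

Finally, the distance to stationarity is non-increasing in time, so
$$
\|P^t(\underline0,\cdot)-\pi\|\ge\|H_{j\tau}(\underline0,\cdot)-\pi\|-\Pr\{{\rm Poisson}(j\tau)<t\}.
$$
Take $t=\lfloor\kappa'n\log n\rfloor$. $\Box$

\section{Upper bound for radial proposals}

We prove Theorem~\ref{radial}(b). Let $d$ attain the maximum defining $\sigma^2$, and set
$$
Q_d(x,y)=\Big[\binom nk+\binom n{k+d}\Big]^{-1}\quad\text{if }\{S(x),S(y)\}=\{k,k+d\}.
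$$
The row sums are at most one because $\binom n{k-d}\binom n{k+d}\le\binom nk^2$. The remaining mass goes on the diagonal. Let $Q_0$ propose a uniform state of the current level. For large $n$ put $\eta=(\log n)^{-1/2}$ and
$$
Q=(1-2\eta)Q_d+\eta Q_*+\eta Q_0 .
$$

Under $P_{Q_d}$, the mean increment of $S$ at $S=ny$ is $b(y)/2+O(1/n)$, uniformly in $y\in[0,1]$, where
$$
b(y)=d\,\frac{\theta^d(1-y)^d-y^d}{(1-y)^d+y^d}.
$$
The only zero of $b$ in $[0,1]$ is $p$, and $b'(p)=-1/\kappa$. Therefore
$$
W(y)=(y-p)^2\exp\Big\{-2\int_p^y\Big(\frac1{\kappa b(z)}+\frac1{z-p}\Big)dz\Big\}
$$
is smooth on $[0,1]$, is comparable to $(y-p)^2$, and satisfies $bW'/2=-W/\kappa$. In particular $W'$ has the sign of $y-p$. Single flips give $S$ a drift toward $pn$, and $Q_0$ does not change $S$. By Taylor's formula, $W_t=W(S(X_t)/n)$ therefore satisfies
$$
EW_{t+1}\le\Big(1-\frac{1-2\eta}{\kappa n}\Big)EW_t+\frac C{n^2}.
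$$
At time $t_1=\lceil\kappa n\log n/(1-2\eta)\rceil$ we get $E(S(X_{t_1})-pn)^2\le Cn$ from any start.

The chain started at $x$ can be coupled with the chain started uniformly on $L(S(x))$ so that their levels always agree and they meet at the first use of $Q_0$. They meet before $t_1$ with probability tending to one, so it suffices to treat the second chain. Its law $\mu_t$ is constant on each level. The standard bound
$$
m_k\ge(n+1)^{-1}\exp\{-(k-pn)^2/(p(1-p)n)\}
$$
then gives $\Ent(\mu_{t_1}|\,\pi)\le\log(n+1)+C$.

As observed in \cite{Barta}, $P_{Q_*}=\frac{1-\theta}2I+\frac{1+\theta}2G$, where $G$ is the Gibbs sampler. By Han's inequality for relative entropy \cite[Chapter 4]{BLM}, $\Ent(\mu G\,|\,\pi)\le(1-1/n)\Ent(\mu\,|\,\pi)$ for all $\mu$. By convexity, each step of $P_Q$ multiplies the relative entropy by at most $1-\eta/(2n)$. After $\lceil4n\eta^{-1}\log\log n\rceil=o(n\log n)$ further steps, the relative entropy tends to zero. Pinsker's inequality and part (a) give cutoff at $\kappa n\log n$. $\Box$

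\section{Upper bound for proposals of small range}

We turn to Theorem~\ref{local}. Under single flips, the drift of $S$ is proportional to its distance from $pn$. Each halving of this distance costs order $n$ steps, which accounts for the logarithm. We build thin sets of states, called lanes, in which the surplus of ones is removed from one block of coordinates after another. The blocks that are reached late still have their original density, so the drift does not decay along the way. Each scale gets its own lanes. In this respect the construction resembles Kozma's example for the spectral profile \cite{Kozma}; see also \cite{DP} on the sensitivity of mixing times.

Put $T=n(1+r^{-1}\log n)$. We assume that $n$ is large in terms of $\theta$, since single flips cover the other cases.

\subsection{Two tools}

The first tool is a consequence of the equivalence of mixing parameters due to Aldous and to Lov\'asz and Winkler, in the form proved by Peres and Sousi \cite{PS}.

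\begin{prop}\label{stop}
Let $P_Q$ be irreducible, let $\omega$ be a distribution and let $K\ge1$. Suppose that from every state there is a randomized stopping time $\tau$ with $E\tau\le K$ such that the law of $X_\tau$ is within $1/20$ of $\omega$. Then $\tmix((I+Q)/2)$ is at most an absolute constant times $K$.
\end{prop}

\noindent{\bf Proof.} Let $U$ be independent of the chain and uniform on $\{1,\dots,t\}$, where $t=\lceil14K\rceil$. The laws of $X_U$ and $X_{\tau+U}$ are within $K/t$. So the laws of $X_U$ from any two starting states are within $1/10+1/7<1/4$, and hence each is within $1/4$ of $\pi$. For an irreducible reversible kernel $P$, this property implies that $(I+P)/2$ has mixing time at most an absolute constant times $t$ \cite[Corollary 2.5, Lemma 2.9 and Remark 5.3]{PS}. Finally, $(I+P_Q)/2=P_{(I+Q)/2}$. $\Box$

\medskip
The second tool concerns the \emph{exchange walk} on a level of $\{0,1\}^N$. It turns a uniformly chosen one into a zero, and then a uniformly chosen zero into a one. On level $0$ it does nothing. Its kernel is symmetric. The following is \cite[Lemma 11]{CGM} for the uniform matroid, combined with the data processing inequality. Levels $0$ and $1$ are trivial.

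\begin{prop}[{\bf Cryan, Guo, Mousa}]\label{exchange}
One step of the exchange walk multiplies the relative entropy with respect to the uniform distribution on the level by at most $1-1/N$.
\end{prop}

\subsection{The lanes}

Let $N=n-1$. Write a state as $(f,z)$, with \emph{flag} $f\in\{0,1\}$ and $z\in\{0,1\}^N$. Its \emph{height} is $h=S(z)-\lfloor pN\rfloor$. Put
$$
u=2\lceil20\sqrt N\,\rceil,\qquad a_j=2^ju .
$$
Let $j_0$ be the least even integer with $j_0\ge2$ and $2^{j_0}\ge T/n$. Let $J$ be the largest even integer with $a_J\le pN/4$. Since $T/n\le1+\log n$, we have $j_0\le J$. The index $j$ always runs over the even integers in $[j_0,J]$.

Split the coordinates of $z$ into blocks $1,\dots,J$ of sizes $w_i=\lfloor2^{-i}N\rfloor$ and one leftover block. The \emph{count vector} $v$ of $z$ lists the number of ones in each block. The \emph{excess} of block $i$ is $\xi_i=v_i-pw_i$. A count vector of height $\pm a_j$ is an \emph{entrance} if
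\begin{equation}\label{entrance}
|\xi_i\mp2^{j-i}u|\le u/20\qquad\text{for }1\le i\le J .
\end{equation}
For a uniform $z$ of height $\pm a_j$, the mean of $\xi_i$ is within $1$ of $\pm2^{j-i}u$, and its variance is at most $w_i/4$. Since $u/20-1\ge\sqrt N$ and $\sum w_i\le N$, Chebyshev's inequality shows that its count vector is an entrance with probability at least $3/4$.

The \emph{schedule} of index $j$ is the following sequence of blocks:
\begin{itemize}
\item first block $1$, repeated $2^{j-2}u$ times;
\item then, for $i=1,\dots,j-1$ in turn, the triple $(i,i,i+1)$, repeated $2^{j-i-2}u$ times;
\item finally block $1$, repeated $3u/2$ times.
\end{itemize}
Before the final part, each block $i<j$ occurs $2^{j-i}u$ times and block $j$ occurs $u/2$ times. The total length is $a_j$.

Start from an entrance of height $a_j$ and subtract one from the count of each scheduled block in turn. We call the resulting sequence $v^0,\dots,v^{a_j}$ a \emph{lane} of index $j$ and sign $+$. Lanes of sign $-$ start from an entrance of height $-a_j$ and add one each time. Every lane ends at height $0$.

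For a given lane write $a=a_j$, $a'=a-3u/2$ and $\varepsilon=a/N\le p/4$. For $i\le j$ we have, uniformly,
$$
2^{j-i}u=(1+o(1))\,\varepsilon w_i,\qquad 1/w_i=o(\varepsilon).
$$
Along the lane these blocks satisfy $|\xi_i|\le1.1\,\varepsilon w_i$, so their densities $v_i/w_i$ stay in $[p/2,3p/2]$. In particular every $v^s$ is a valid count vector.

The \emph{cell} $A_s$ consists of the states with count vector $v^s$ and with flag $0$ if $s\in\{0,a\}$, flag $1$ otherwise. Put $M_s=\pi(A_s)$.

\begin{prop}\label{lanes}
Distinct lanes of the same sign have no count vector in common. In every lane,
\begin{equation}\label{growth}
M_s\le CM_t\exp\{-c\,\varepsilon\,(t\wedge a'-s\wedge a')\}\qquad(0\le s\le t\le a).
\end{equation}
\end{prop}

\noindent{\bf Proof.} Given the index and sign, the height of $v^s$ determines $s$, and then $v^s$ determines $v^0$. Along a lane of index $j$ we have $\pm\xi_j\ge u/2-u/20$. Along a lane of the same sign and of index at most $j-2$ we have $\pm\xi_j\le u/4+u/20$. This proves the first claim.

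Let $g(y)=\log\big(y/(\theta(1-y))\big)$. A step in block $i$, made when that block has density $y$, increases $\log M_s$ by $\pm g(y)+O(1/w_i)$. In addition, the flag contributes a factor $\theta$ to $M_s$ in the first step and $1/\theta$ in the last. We have $g(p)=0$. Since $p\le1/2$, there is $\gamma>0$ with $\gamma\le g'\le3\gamma$ on $[p/2,3p/2]$.

In the first part of the schedule, and in the third step of each triple, the active block $i$ has been used at most $2^{j-i}u/2$ times. By (\ref{entrance}), $\pm(y-p)\ge0.45\,\varepsilon$, so $\log M_s$ gains at least $(0.45\gamma-o(1))\varepsilon$. In the other two steps of a triple we have $\pm(y-p)\ge-(0.05+o(1))\varepsilon$, so each loses at most $(0.15\gamma+o(1))\varepsilon$. Every triple thus gains at least $0.1\gamma\varepsilon$.

The final part has $O(\sqrt N)$ steps, each with $|y-p|=O(1/\sqrt N)$. The absolute changes of $\log M_s$ in this part add up to $O(1)$. This proves (\ref{growth}). $\Box$

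\subsection{The proposal}

Divide the states with flag $0$ into \emph{zones}. The \emph{central zone} is $\{|h|<a_{j_0}\}$. The \emph{outer zones} are $\{a_j\le\pm h<a_{j+2}\}$, where for $j=J$ the upper bound is dropped. A state with flag $1$ that lies in no cell is a \emph{leaf}.

We define four symmetric matrices. Off-diagonal entries that are not listed vanish, and unused mass goes on the diagonal.
\begin{itemize}
\item \emph{Flip:} weight $1/N$ between two states of the same zone that differ in one coordinate.
\item \emph{Shuffle:} if the flag is $0$, apply $\lfloor r/2\rfloor$ steps of the exchange walk to $z$.
\item \emph{Leaf:} weight $1$ between a leaf $(1,z)$ and $(0,z)$.
\item \emph{Lane:} weight $1/(2w_i)$ between two states in consecutive cells of a lane, if their $z$-parts differ in exactly one coordinate and it lies in block $i$.
\end{itemize}
Lanes of opposite signs can meet only at height $0$. By Proposition~\ref{lanes}, each state therefore belongs to at most two pairs of consecutive cells, so the rows of the last matrix sum to at most one.

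Let $Q$ be the average of the four matrices. It is a proposal of range at most $r$. We run $P_Q$ by drawing independent \emph{types} for its steps: idle with probability $1/2$, and each of the four types above with probability $1/8$. Since $Q$ is invariant under permutations within blocks, the flag and the count vector together form a Markov chain.

\begin{prop}\label{crossing}
Run the chain in a lane until it reaches $A_0\cup A_a$.

\noindent(a) From any starting state the expected duration is at most $CN$.

\noindent(b) From $A_1$, the probability $\rho$ of ending in $A_a$ is at least $c\,\varepsilon$, and the expected duration is at most $CN\rho$.

\noindent(c) From $A_{a-1}$, the probability of ending in $A_0$ is at most $C/a$, and the expected duration is at most $C\sqrt N$.
\end{prop}

\noindent{\bf Proof.} The probability $P(s,s\pm1)$ of moving from $A_s$ to $A_{s\pm1}$ is the same for all states of $A_s$. It is at least $c$, by the bounds on the densities and because acceptance probabilities are at least $\theta^2$. Consider the birth and death chain on $\{0,\dots,a\}$ with these probabilities. It is reversible for $(M_s)$, with resistances $R_t=1/(M_tP(t,t+1))$.

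Its expected time from $t$ to $t+1$ is $R_t\sum_{s\le t}M_s$. By (\ref{growth}) this is at most $C/\varepsilon$ for $t\le a'$, and at most $C(1/\varepsilon+u)\le C\sqrt N$ for $t>a'$. So the expected time from $0$ to $a$ is at most $C(a/\varepsilon+u^2)\le CN$. This gives (a) and the bound on the duration in (c). Again by (\ref{growth}), and since $a'\ge u$,
$$
\rho=\frac{R_0}{\sum_tR_t}\ge\frac c{1/\varepsilon+ue^{-c\varepsilon a'}}\ge c\,\varepsilon,
\qquad \frac{R_{a-1}}{\sum_tR_t}\le\frac Ca .
$$
The second ratio is the probability in (c).

Finally, let $\ell$ be the expected duration in (b), and let $\ell_s$ be the expected time from $s$ to $a$. Then $\ell_1=\ell+(1-\rho)\ell_0\ge\ell+(1-\rho)\ell_1$. Hence $\ell\le\rho\ell_1\le CN\rho$. $\Box$

\subsection{Reaching the central zone}

We will use the next statement for two different chains.

\begin{prop}\label{shuffled}
Consider a Markov chain on a zone whose steps have independent types as above. Suppose that flips and shuffles act as they do for $(X_t)$, and that every other type acts by a doubly stochastic kernel on each height. Let $\mathcal G$ be generated by the whole sequence of types and heights. Let $t_*$ be the time at which $\lceil N\log(200N)/\lfloor r/2\rfloor\rceil$ shuffles have been completed.

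Then $Et_*\le CT$. At any finite $\mathcal G$-measurable time $t\ge t_*$, the conditional law of the state given $\mathcal G$ is within $1/20$ of the uniform law on its height.
\end{prop}

\noindent{\bf Proof.} The bound on $Et_*$ is immediate. The law of each height increment depends only on the type and the current height. So, given $\mathcal G$, each step adds a uniformly placed one, removes a uniformly chosen one, shuffles, or applies a doubly stochastic kernel. All of these map uniform laws to uniform laws, so none increases the relative entropy with respect to the uniform law. This entropy starts below $N$. By Proposition~\ref{exchange} it is at most $1/200$ from time $t_*$ on. Apply Pinsker's inequality. $\Box$

\begin{prop}\label{reach}
From every state, the expected time to reach the central zone is at most $CT$.
\end{prop}

\noindent{\bf Proof.} The chain leaves a leaf after $8$ steps on average. By this and Proposition~\ref{crossing}(a), we may start in an outer zone $Z$. Let $\pm a$ be its innermost height and put $\varepsilon=a/N$.

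Let $(Y_t)$ be the chain on $Z$ that performs flips and shuffles and ignores the other types. An excursion of $(X_t)$ from $Z$ either reaches the central zone or returns to $Z$ with its count vector unchanged. Hence the count vectors of $(X_t)$ at its successive visits to $Z$, until it reaches the central zone, can be realized as those of $(Y_t)$ with killing. By Proposition~\ref{crossing}(b), each step of lane type taken from an entrance kills with probability at least $c\,\varepsilon$.

At $S(z)=k$, unrestricted flips give the height a drift of $-(1+\theta)(k-pN)/(8N)$. Thus, away from $\pm a$, the height of $Y_t$ has drift at least $c\,\varepsilon$ toward $\pm a$. Blocked moves at the outer end of $Z$ only increase this drift. The zone spans at most $Ca$ heights, also for $j=J$, because $a_J>pN/16$. So the expected time to reach height $\pm a$ is at most $Ca/\varepsilon=CN$, and the expected return time to it is at most $C/\varepsilon$.

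Call a step of lane type from height $\pm a$ a \emph{trial}. A \emph{round} consists of waiting until $t_*$ and then making $\lceil1/\varepsilon\rceil$ trials. Its expected length is at most $C(T+N+\varepsilon^{-2})\le CT$.

By Proposition~\ref{shuffled}, each of these trials starts from an entrance with probability at least $3/4-1/20>2/3$. By Markov's inequality, with probability at least $1/3$ at least half of them do. So from any starting state a round kills with probability at least $c$. Repeating rounds, we find that the expected number of visits to $Z$ before killing is at most $CT$.

It remains to count the time outside $Z$. Leaves add a bounded expected time per visit. An entry into a lane with crossing probability $\rho$ adds expected time at most $CN\rho$. The sum of $\rho$ over all entries has the same expectation as the number of crossings, which is at most one. So the lanes add at most $CN$ in total. $\Box$

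\subsection{Mixing in the central zone}

The central zone is connected by flips, so $P_Q$ is irreducible by Proposition~\ref{reach} and reversibility. Let $(X'_t)$ be the chain observed at its visits to the central zone. Give each step of $(X'_t)$ the type of the first step of $(X_t)$ that it contains.

A step of leaf type returns to the same state. A step of lane type does nothing unless the height is $0$, and in that case it returns at height $0$, because all lanes end there. Reversing paths shows that its kernel on height $0$ is symmetric, since $P_Q$ is reversible and these states have equal mass. Therefore Proposition~\ref{shuffled} applies to $(X'_t)$.

Stop at the first time $\tau'\ge t_*$ at which $X'_t$ has height $0$. The law of $X'_{\tau'}$ is within $1/20$ of the uniform law $\omega$ on the states of flag $0$ and height $0$.

The height of $X'_t$ is a birth and death chain on $\{|h|<a_{j_0}\}$, with transition probabilities at least $c$ between neighbors. Its stationary law is that of ${\rm Binomial}(N,p)-\lfloor pN\rfloor$, conditioned on this interval. Height $0$ has stationary mass of order $1/\sqrt N$. By log-concavity, the mass at and beyond any height, looking away from $0$, is at most $C\sqrt N$ times the mass at that height. So each move toward $0$ takes expected time at most $C\sqrt N$. As $a_{j_0}\le4uT/n$, we obtain
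$$
E\tau'\le CT+C\sqrt N\,a_{j_0}\le CT .
$$
The mean return time to height $0$ is at least $c\sqrt N$. By Wald's identity, the expected number of visits to height $0$ before $\tau'$ is at most $CT/\sqrt N$.

We now return to the clock of $(X_t)$. Leaves again cost a constant factor. By Propositions~\ref{crossing}(c) and~\ref{reach}, an excursion from height $0$ into a lane of length $a$ has expected duration at most
$$
C\sqrt N+\frac Ca\,T\le C\sqrt N ,
$$
where we used $a\ge a_{j_0}\ge uT/n$. Together these excursions take expected time at most $CT$.

Adding the time to reach the central zone, we have found from every state a stopping time of mean at most $CT$ at which the law of the chain is within $1/20$ of $\omega$. By Proposition~\ref{stop}, the proposal $(I+Q)/2$ proves Theorem~\ref{local}. $\Box$

\section{Edge probabilities that depend on $n$}\label{varying}

Here we prove Theorem~\ref{uniform}. All constants in this section are absolute.

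\subsection{Lower bound}

We always have $\tmix(Q)\ge1$, so it suffices to show $\tmix(Q)\ge c(1-\theta)n-C$.

If $\theta\le1/2$, then $\sigma^2\le9\theta/4$ and $p(1-p)\ge4\theta/9$, so $\kappa\ge1/6$. Proposition~\ref{basic} and the relaxation time bound \cite[Chapter 12]{LPW} give $\tmix(Q)\ge(n/3-1)\log2$.

If $\theta>1/2$, put $k=\lfloor pn\rfloor\ge n/3-1$, so that $\pi(S\ge k)\ge1/2$. Start at $\underline0$ and let $t=\tmix(Q)$. The second part of Proposition~\ref{basic}, which is trivial for $\theta=1$, gives
$$
1/4\le\Pr\{S(X_t)\ge k\}\le(3/2)^t\theta^k .
$$
The claim follows from $\log(1/\theta)\ge1-\theta$.

\subsection{Reduction to a tree}

For $\theta=1$ we propose a uniform state, and for $n<16$ we use single flips. Otherwise put
$$
w=\lceil1/\log(1/\theta)\rceil,\qquad V=pn/w^2,\qquad v=\lceil2\sqrt V\,\rceil .
$$
Since $1/w\le2(1-\theta)$, it suffices to achieve mixing time $C(1+n/w)$. Note that $V\le V/\theta\le n/w$.

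Group the levels, starting from $0$, into \emph{bands} of $w$ consecutive levels. The top band may be shorter. The values of $\pi$ vary by a factor of at most $e$ on a band, and at most $e^2/\theta$ on two adjacent bands. The band masses are log-concave, since they are equally spaced terms of the convolution of $(m_k)$ with the indicator of an interval. Choose as the \emph{root} a heaviest band that contains the mode $\lfloor p(n+1)\rfloor$ of $(m_k)$ or is adjacent to the band that does.

We will split the other bands into cells, and arrange the cells in a tree whose edges join adjacent bands. The root is a single cell. Each edge gets a conductance $\Gamma(A,B)>0$, subject to the following condition.
\begin{itemize}
\item[$(*)$] The conductances from a cell $A$ to the band below it sum to at most $C\pi(A)$. Those to the band above it sum to at most $C\theta\pi(A)$.
\end{itemize}
Put $\Gamma(A,A)=\pi(A)$, and $\Gamma=0$ on all remaining pairs. For distinct $x\in A$ and $y\in B$, let
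$$
Q(x,y)=c_0\max\{\pi(x),\pi(y)\}\,\frac{\Gamma(A,B)}{\pi(A)\pi(B)} .
$$
By $(*)$, this defines a proposal if $c_0$ is a small absolute constant.

From a state in $A$, the chain $P_Q$ selects the cell $B$ with probability $c_0\Gamma(A,B)/(2\pi(A))$ and draws its next state from $\pi(\cdot\,|\,B)$. If no cell is selected it stays put. Stop when the root is first selected. The state then has law $\pi(\cdot\,|\,\text{root})$.

Define the \emph{cost} of an edge as the mass of the subtree that it separates from the root, divided by its conductance. The expected time to cross the edge toward the root is $2/c_0$ times its cost. By Proposition~\ref{stop}, it is enough to build a tree that satisfies $(*)$ and in which every path to the root costs at most $C(1+n/w)$.

\subsection{The tree}

We treat the two sides of the root separately. Number the bands on one side outward, giving the root the number $-3$, and let $\mu_b$ be their masses. These are non-increasing. For $b\ge1$, all levels of band $b-1$ are at distance at least $bw$ from $pn$. We have $m_{k+1}/m_k\le pn/k$ for $k\ge pn$, and $m_{k-1}/m_k\le k/(pn)$ for $k\le pn$. Hence
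\begin{equation}\label{ratio}
\mu_{b-1}/\mu_b\ge\big(1+bw/(pn)\big)^w\ge1+b/V\qquad(b\ge1).
\end{equation}

For each $j\ge1$ such that band $a_j:=2^jv$ exists, define
$$
G_j(b)=\begin{cases}(2^{-j}\mu_0)^{1-b/a_j}\,\mu_{a_j}^{\,b/a_j},&0\le b\le a_j,\\ \mu_b,&a_j\le b<2a_j,\end{cases}
$$
where $b$ runs over existing bands. We claim that
\begin{equation}\label{chord}
G_j(b-1)/G_j(b)\ge1+a_j/(4eV).
\end{equation}
For $b>a_j$ this follows from (\ref{ratio}). Otherwise write $a=a_j$. The geometric mean of $1+b/V$ over $b=1,\dots,a$ is at least $1+(a!)^{1/a}/V\ge1+a/(eV)$. So the ratio in (\ref{chord}) is at least $(1-j/a)(1+a/(eV))$. As $j/a\le\min\{1/2,\,a/(4eV)\}$, the claim follows.

Next we carve out the cells. By log-concavity, $G_j(b)\le2^{-j(1-b/a_j)}\mu_b$ for $b\le a_j$. Therefore
$$
\sum_{j:\,a_j>b}G_j(b)\le\Big(1+\sum_{j\ge2}2^{-j/2}\Big)\mu_b\le4\mu_b .
$$
Let $\alpha_b$ be the largest value of $\pi$ on band $b$. This is a geometric sequence. The bands $0,\dots,a_j-1$ contain neither level $0$ nor level $n$, so they satisfy $\mu_b\ge n\alpha_b$. Since $2^j\le n$, we get $G_j(b)\ge\alpha_b$ at $b=0$ and at $b=a_j$, and hence in between.

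In each band $b\ge1$ we can now choose greedily disjoint sets $A_{j,b}$, one for each $j$ with $a_j>b$, such that
$$
G_j(b)/16\le\pi(A_{j,b})\le G_j(b)/16+\alpha_b\le2G_j(b).
$$
Indeed, when there are any such sets, their total mass is at most $\mu_b/4+\alpha_b\log_2n\le\mu_b/2$. The rest of the band is its \emph{main cell}. For $b\le0$ the main cell is the whole band.

The \emph{trunk} is the path formed by the root and the main cells of the bands $-2,\dots,2v-1$. \emph{Branch} $j$ is the path that leaves the trunk at band $0$, passes through $A_{j,1},\dots,A_{j,a_j-1}$, and continues through the main cells of the bands $a_j\le b<2a_j$. Every cell lies on the trunk or on a branch. For $b\ge1$, the cell of branch $j$ in band $b$ has mass comparable to $G_j(b)$. The edge between bands $b-1$ and $b$ gets conductance
$$
\begin{cases}
\mu_b\max\{\theta,1/n\}&\text{on the trunk},\\
\theta\,G_j(b)&\text{on branch $j$ below the root},\\
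G_j(b)\min\{1,\theta(1+a_j/V)\}&\text{on branch $j$ above the root}.
\end{cases}
$$

For the branches, $(*)$ follows from (\ref{chord}), together with $\sum_jG_j(0)\le\mu_0$ at band $0$. For the trunk it is clear if $\theta\ge1/n$. If $\theta<1/n$, then $w=1$ and the root is level $0$, so $(*)$ follows from $m_{k+1}\le n\theta m_k$.

It remains to add up the costs. The trunk has at most $2v+2$ edges. By (\ref{ratio}), the edge into band $b$ cuts off mass at most $Cv\mu_b$. So the trunk costs at most
$$
Cv^2\min\{1/\theta,n\}\le C\big(\min\{1/\theta,n\}+V/\theta\big)\le C(1+n/w),
$$
because $1/\theta<e$ whenever $w>1$.

Branch $j$ has fewer than $2a_j$ edges. By (\ref{chord}), the edge into band $b$ cuts off mass at most $C(1+V/a_j)G_j(b)$. Below the root we have $a_j\le pn/w$, and the branch costs at most $C(a_j+V)/\theta\le Cn/w$. Above the root we have $a_j\le n/w$, and the branch costs at most
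$$
C(a_j+V)\Big(1+\frac1{\theta(1+a_j/V)}\Big)=C\big(a_j+V+V/\theta\big)\le Cn/w .
$$
A path to the root uses at most one branch and part of one trunk. Theorem~\ref{uniform} follows. $\Box$

\end{document}
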